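# THE NUMBER OF CONSISTENT SAMPLE MOMENTS AND THE LAST QUADRATURE ESTIMATE OF ENTROPY IN ZIPF POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $n_r$ be the number of classes seen exactly $r$ times in $N$ independent observations. Harris's estimator of entropy fits a Gauss quadrature formula to the numbers $m_r=(r+1)!\,n_{r+1}/n_1$. It can use them only up to the last index $L$ for which $m_1,\dots,m_L$ is a moment sequence. For populations of Zipf type,

$$\#\{j:p_j\ge t\}=ct^{-\alpha}+O(t^{-\beta}),\qquad 0\le\beta<\alpha<1,$$

we determine the asymptotic distribution of $L$. In particular,

$$L=\log_9 n_1-(\alpha-\tfrac12)\log_9\log n_1+O_P(1).$$

In these populations the last Gauss formula has a stray node with a probability that is eventually between 0.2 and 0.3, and the estimate based on that formula does not converge in probability to the entropy. The estimate with one node fewer does converge. For $\alpha>1/2$ its error is asymptotic to an explicit multiple of $(N\log N)^{\alpha-1}$.

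AMS Subject Classification: 62G05, 62G20, 94A17, 42C05

Key Words: Estimation of entropy, moment problem, Gauss quadrature, Zipf distribution

## 1. Introduction and Summary.

Suppose that $N$ independent observations are drawn from a population whose classes have probabilities $p_1,p_2,\dots$. Let $Z_j$ count the observations in the $j$th class, and let $n_r$ count the classes with $Z_j=r$. The entropy and its natural estimator are

$$H=-\sum_j p_j\log p_j,\qquad \hat H=\sum_r n_rh_r,\qquad\text{where } h_r=\frac rN\log\frac Nr .$$

B. Harris [10], continuing work in [9] and [3], proposed to improve on $\hat H$ by treating

$$m_r=(r+1)!\,n_{r+1}/n_1,\qquad r=1,2,\dots, \tag{1}$$

as moments. Call $m_1,\dots,m_\ell$ *consistent* if they are the first $\ell$ moments of a distribution on $[0,N]$. Let $L$ be the supremum of such $\ell$, with $L=0$ if $n_1=0$. For odd $\ell=2k-1\le L$, the Gauss formula $\hat F_\ell$ is the distribution with at most $k$ atoms, or nodes, that has these moments. With $\hat n_{r+1}=n_1\int x^r d\hat F_\ell/(r+1)!$, Harris's estimator is

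$$\check H_\ell=\frac{n_1}{N}\int e^x\log\frac Nx\,d\hat F_\ell(x)+\sum_{r>\ell+1}(n_r-\hat n_r)^+h_r . \tag{2}$$

(The last sum is printed differently in formula (36) of [10]. The form (2) reproduces the value 6.4998 of his Example 2.) If the required formula does not exist, we use $\hat H$.

Harris takes as many consistent moments as the sample provides, up to a cap whose choice he leaves open. He tests the method on a Zipf distribution, but with each $n_r$ replaced by its expectation. We ask what happens with a random sample when no cap intervenes. *How many of the moments are consistent, and is it safe to use them all?*

Except in Theorem 2, the population is fixed and satisfies

$$\#\{j:p_j\ge t\}=ct^{-\alpha}+O(t^{-\beta}),\qquad 0<t\le1, \tag{3}$$

where $c>0$ and $0\le\beta<\alpha<1$. The Zipf distribution with exponent $s>1$ has $\alpha=1/s$ and $\beta=0$. Put

$$\begin{gathered}\nu=c\alpha\Gamma(1-\alpha)N^\alpha,\qquad \kappa=3^{6-3\alpha}\,2^{\alpha-17/2}\,\pi^{-3/2}\,\Gamma(1-\alpha),\\ \lambda=\log_9(\nu/\kappa)-(\alpha-\tfrac12)\log_9\log_9\nu .\end{gathered} \tag{4}$$

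Then $n_1/\nu\to1$ in probability. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (3). There are asymptotically standard normal random variables $W=W_N$ such that, with probability tending to one, $L+1$ is the least $m$ for which*

$$u_m=(-1)^m3^{m-\lambda}W \tag{5}$$

*is at most $-1$. Consequently, uniformly in $\ell$,*

$$P\{L\ge\ell\}=\Phi(3^{\lambda-\ell})+\Phi(3^{\lambda-\ell+1})-1+o(1). \tag{6}$$

No population does better than the order $\log N$, apart from the degenerate case $m_1=0$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every population, every $N\ge2$ and every $\ell\ge C\log N$,*
$$P\{L\ge\ell,\ n_2>0\}\le C\ell^{-1/2}.$$

The variable that determines $L$ also determines whether the last Gauss formula is usable. Write $I(z)=z-z^{-1}-2\log z$, which increases from $0$ to $\infty$ on $[1,\infty)$.

**Theorem 3.** *Assume (3). Let $\ell=2k-1$ be the largest odd integer not exceeding $L$, and let $U=u_\ell$. For $1\le t<3$,*

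$$P\{U>t\}=\Pi(t,\lambda)+o(1),\qquad \Pi(t,\lambda)=\sum_{m\in2\mathbb Z+1}\big[\Phi(3^{\lambda-m+1})-\Phi(t\,3^{\lambda-m})\big]. \tag{7}$$

*On the event $U>1$, put $z=(3U-1)/(3-U)$. On this event the largest node of $\hat F_\ell$ is $(2+z+z^{-1}+o_P(1))k$, and*

$$\check H_\ell-\hat H=N^{\,\alpha-1+\alpha I(z)/\log81+o_P(1)} . \tag{8}$$

*In particular, $\liminf_N P\{\check H_\ell>N^A\}>0$ for every $A$.*

We shall see that $0.2<\Pi(1,\lambda)<0.3$ for all $\lambda$. Giving up one node removes the difficulty.

**Theorem 4.** *Assume (3), and let $\ell$ be as in Theorem 3. If $\alpha>1/2$, then*

$$H-\check H_{\ell-2}=(C_\alpha+o_P(1))\,\frac\nu N\,(\log_{81}\nu)^{\alpha-1}, \tag{9}$$

*where*

$$C_\alpha=\frac{\Gamma(1-\alpha)}{1-\alpha}\int_0^\infty\Big(\sum_{s\ge0}\frac{t^s}{s!\,(1-\alpha)_s}\Big)^{-2}dt$$

*and $(a)_s$ is the rising factorial. If $\alpha\le1/2$, the error is $O_P(N^{-1/2}\log N)$. Both statements also hold for $\check H_\ell$ on the event $U<1$.*

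T. Daley and A. D. Smith [5] use essentially the same stopping rule to estimate the number of unseen classes, and they observe its ill-conditioning in simulations. We know of no published distribution theory for the rule. The closest theoretical work is that of O. Costin, G. V. Dunne and M. Meynig [4]. They show that independent noise in the coefficients of a series makes Padé approximation break down, with spurious poles, at an order proportional to the logarithm of the noise level. A logarithmic order for $L$ is therefore to be expected. Theorems 1 and 3 give the limit law of the breakdown index for occupancy data, together with the exact threshold, position and effect of the stray node.

The error of $\hat H$ under power tails was studied by A. Antos and I. Kontoyiannis [1]. T. Hashino and K. Tsukuda [11] recently found the exact constant in its bias, which is of order $N^{\alpha-1}$. That other estimators can in effect replace $N$ by $N\log N$ is known from G. Valiant and P. Valiant [17], J. Jiao, K. Venkat, Y. Han and T. Weissman [12], Y. Wu and P. Yang [18], and Y. Hao and A. Orlitsky [8]. Those bounds hold up to constants or additive terms. Under (3) with $\alpha>1/2$, Theorem 4 shows that Harris's estimator, stopped one node early, achieves this gain with no tuning parameter, and it gives the exact constant.

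In Section 2 we show that the sampling error in the moment matrix is asymptotically of rank one, and we deduce Theorem 1. Section 3 describes the last Gauss formulas, and Section 4 proves Theorems 3 and 4. Auxiliary computations are in Appendices 1 and 2, and Theorem 2 is proved in Appendix 3. The letters $C$ and $\eta$ denote positive constants that may change from line to line.

## 2. Properties of $L$.

Let $\gamma$ be the gamma distribution with density $\gamma'(x)=x^{-\alpha}e^{-x}/\Gamma(1-\alpha)$ and moments $\mu_r=(1-\alpha)_r$. Define numbers $\bar n_{r+1}$ and a linear functional $\Lambda$ on polynomials by

$$\bar n_{r+1}=\frac{\nu\mu_r}{(r+1)!},\qquad \Lambda(x^r)=\frac{(r+1)!\,n_{r+1}}{\nu}=\mu_r\frac{n_{r+1}}{\bar n_{r+1}} . \tag{10}$$

Note that $\bar n_{r+1}\sim\nu r^{-1-\alpha}/\Gamma(1-\alpha)$ as $r\to\infty$.

To treat even and odd orders together, put $x=y^2$ and let both $\gamma$ and $\Lambda$ vanish on odd powers of $y$. The orthonormal polynomials $\varphi_m(y)$ of $\gamma$ are described in Appendix 1. Their recurrence coefficients are $b_{2j-1}=j-\alpha$ and $b_{2j}=j$.

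Let $G_{ij}=\Lambda(\varphi_i\varphi_j)$. This vanishes unless $i\equiv j\pmod 2$, and in that case we write $d=(i+j)/2$.

**Lemma 1.** *There are asymptotically standard normal variables $W$ such that, for $i\equiv j \pmod 2$ and every fixed $M$,*

$$G_{ij}=\delta_{ij}+\tfrac89u_d+\varepsilon_{ij},\qquad \max_{i,j\le\lambda+M}\frac{|\varepsilon_{ij}|}{2^{d-\lambda}+\lambda^{-12}}\to0\ \text{ in probability.} \tag{11}$$

*Proof.* With the coefficients $c_{ij}(r)$ of Lemma A.1.1,

$$G_{ij}=(-1)^d3^{d-\lambda}\sum_r(-1)^ra_{ij}(r)\,n_{r+1},\qquad a_{ij}(r)=\frac{3^{\lambda-d}c_{ij}(r)}{\bar n_{r+1}} . \tag{12}$$

That lemma and (4) give $0\le a_{ij}(r)\le\lambda^C\nu^{-1/2}$. Let $Z'_h$ and $n'_r$ refer to the Poisson sample of Appendix 2, and split (12) according to
$$n_{r+1}=En'_{r+1}+(n_{r+1}-n'_{r+1})+(n'_{r+1}-En'_{r+1}).$$

The first part is $\nu^{-1}\sum_hf(Np_h)$, where $f(x)=xe^{-x}\varphi_i\varphi_j$. We have
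$$e^xf'=(1-x)\varphi_i\varphi_j+x\frac{d}{dx}(\varphi_i\varphi_j),\qquad x^{-\beta}\le(1+x)x^{-\alpha}.$$
Thus (A.1.1), (A.1.2) and the Cauchy–Schwarz inequality give $\int|f'|x^{-\beta}dx=O(\lambda^2)$. By Lemma A.2.1, the first part is $\delta_{ij}+O(N^{\beta-\alpha}\lambda^2)$.

The second part is uniformly $3^{d-\lambda}O_P(N^{-\eta})$, by Lemma A.2.2.

The third part is $(-1)^d3^{d-\lambda}T(a_{ij})$, where
$$T(a)=\sum_r(-1)^ra(r)(n'_{r+1}-En'_{r+1}).$$
Here $T(a)=\sum_h(Y_h-EY_h)$, where $Y_h=(-1)^ra(r)$ if $Z'_h=r+1$, and $Y_h=0$ if $Z_h'=0$. The $Y_h$ are independent. Hence, with $\|a\|^2=\sum_ra(r)^2\bar n_{r+1}$,
$$ET(a)^2\le\sum_hEY_h^2=(1+o(1))\|a\|^2 .$$

Let $m=\lfloor\lambda\rfloor$, let $B_m$ be the binomial $(m,2/3)$ probability function, and put
$$a^0(r)=\frac{3^{\lambda+1-\alpha}}{2\sqrt{\pi\lambda}}\,\frac{B_m(r)}{\bar n_{r+1}} .$$
By the local limit theorem and (4),
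$$\|a^0\|^2\sim\frac{9^{\lambda+1-\alpha}}{4\pi\lambda}\cdot\frac{\Gamma(1-\alpha)(2\lambda/3)^{1+\alpha}}{\nu}\cdot\frac{3}{2\sqrt{2\pi\lambda}}\longrightarrow\frac{64}{81}.$$

Suppose that $d\ge\lambda-\log^2\lambda$. Then $|i-j|=O(\log^2\lambda)$ and $\sum_r(B_d(r)-B_m(r))^2=o(\lambda^{-1/2})$. Also $1/\bar n_{r+1}\le C\lambda^{1+\alpha}/\nu$ for all $r$ that occur. Lemma A.1.1 therefore gives $\|a_{ij}-a^0\|\to0$, uniformly over these pairs.

Define $W=\frac98T(a_{mm})$. For $a=a_{mm}$, the $|Y_h|$ tend uniformly to zero. Their means
$$EY_h=(-1)^m3^{\lambda-m}\nu^{-1}\big[xe^{-x}\varphi_m^2\big]_{x=Np_h}$$
have one sign and, by the first part, a bounded sum. Thus $\sum(EY_h)^2\to0$, and $W$ is asymptotically standard normal by Lindeberg's theorem.

The difference between the third part and $\frac89u_d$ has absolute value $3^{d-\lambda}|T(a_{ij}-a_{mm})|$. Divide this by $2^{d-\lambda}$ and sum over the pairs with $d\ge\lambda-\log^2\lambda$. The expectation of the sum is $o(1)\sum_{i,j}(2/3)^{\lambda-d}=o(1)$. For the remaining pairs, the sum of the absolute differences has expectation at most $\lambda^C3^{-\log^2\lambda}=o(\lambda^{-12})$. ∎

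Let $D_m$ be the determinant of the block of $G$ with indices $i,j\le m$ of the same parity as $m$, and put $D_{-1}=D_{-2}=1$. By (11), this block is
$$\mathrm{Id}+\tfrac89u_mvv^{T}+(\varepsilon_{ij}),\qquad v_i=(-1/3)^{(m-i)/2},\qquad |v|^2=\tfrac98+O(3^{-m}).$$
We use the trace norm inequality [14, Theorem 3.4]
$$|\det(\mathrm{Id}+X)-\det(\mathrm{Id}+Y)|\le\|X-Y\|_1\,e^{1+\|X\|_1+\|Y\|_1}.$$
The trace norm is at most the sum of the absolute values of the entries. Hence, uniformly in $-2\le m\le\lambda+M$,

$$D_m=1+u_m+o_P(2^{m-\lambda}+\lambda^{-10}). \tag{13}$$

Suppose that $D_0,\dots,D_\ell$ are positive. Then $\Lambda$ is positive definite on polynomials in $y$ of degree at most $\ell$. Its monic orthogonal polynomials satisfy $\Lambda(\hat Q_m^2)=b_1\cdots b_mD_m/D_{m-2}$, and so

$$\hat Q_{m+1}=y\hat Q_m-\theta_mb_m\hat Q_{m-1},\qquad \theta_m=\frac{D_mD_{m-3}}{D_{m-1}D_{m-2}},\qquad 1\le m\le\ell . \tag{14}$$

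The zeros of $\hat Q_{\ell+1}$ are the eigenvalues of the symmetric tridiagonal matrix $J_\ell$ with zero diagonal and off-diagonal entries $(\theta_mb_m)^{1/2}$, $1\le m\le\ell$.

Map the Gauss formula on these zeros by $x=y^2$. This gives a positive measure $\gamma_\ell$ that agrees with $\Lambda$ on $1,x,\dots,x^\ell$ and has largest node $\|J_\ell\|^2$. For $\ell=2k-1$ it has $k$ positive nodes, and if these are at most $N$, then $\gamma_\ell=(n_1/\nu)\hat F_\ell$.

*Proof of Theorem 1.* Let $L^*+1$ be the least $m$ with $u_m\le-1$. Consider the event that $B^{-1}\le|W|\le B$ and that $\log_3|W|-\lambda$ is at distance at least $B^{-1}$ from the integers. Its lower limiting probability tends to one as $B\to\infty$. On this event $L^*-\lambda$ is bounded, and all the $|1+u_m|$ are bounded away from zero.

By (13), outside a further event of vanishing probability, $D_0,\dots,D_{L^*}$ lie between positive constants and $D_{L^*+1}<0$. The first fact shows that $\gamma_{L^*}$ exists and is carried by $[0,C\log N]$, so $L\ge L^*$. The second shows that no distribution on $[0,\infty)$ has the moments $m_1,\dots,m_{L^*+1}$. Thus $P\{L=L^*\}\to1$.

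Finally, for $\ell\ge1$, we have $L^*\ge\ell$ exactly when $u_\ell>-1$ and $u_{\ell-1}>-1$, that is, when $-1<u_\ell<3$. This gives (6). ∎

## 3. The last Gauss formulas.

Call a sequence of samples, with $N\to\infty$ and odd indices $\ell=2k-1$, *regular with limit* $u$ if:

- $\ell-\lambda$ is bounded and $u_\ell\to u\in(-1,3)$;
- the maximum in (11), taken over $i,j\le\ell$, tends to zero;
- $\lambda^{10}\max_{r\le3\lambda}|n_{r+1}/\bar n_{r+1}-1|\to0$.

Replacing $\ell$ by $\ell-2$ gives a regular sequence with limit $u/9<1$.

Take $\ell$ as in Theorem 3. By Section 2 and Lemma A.2.2, there are events of probability arbitrarily near one on which $\ell-\lambda$ is bounded, $U$ stays in a compact subset of $(-1,1)\cup(1,3)$, and the last two quantities are bounded by a fixed null sequence. Every sequence of samples from these events has a regular subsequence with limit $u\ne1$. It therefore suffices to analyze $\gamma_\ell$ along such sequences.

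Put $\Delta_j=1+u(-1/3)^j$ and $\theta^0_j=\Delta_j\Delta_{j+3}/(\Delta_{j+1}\Delta_{j+2})$. Along a regular sequence, (13) gives, uniformly in $0\le j<\ell$,

$$\theta_{\ell-j}=\theta_j^0+o(2^{-j}+k^{-10}),\qquad 0<\theta_j^0=1+O(3^{-j}). \tag{15}$$

Coefficients of this form arise when a point mass is added to a measure, as in V. B. Uvarov [16]. The threshold in the next lemma resembles the one found for random matrices by J. Baik, G. Ben Arous and S. Péché [2].

**Lemma 2.** *Let $\xi=4k+1$. If $u<1$, then eventually all nodes of $\gamma_\ell$ lie in $(0,\xi]$. If $u>1$, then eventually exactly one node $x^*$ exceeds $\xi$, and*
$$x^*/k\to2+z+z^{-1},\qquad z=\frac{3u-1}{3-u}.$$

*Proof.* For $z\ge1$ and $j\ge-1$, put
$$f_j=z^{-j/2}\,\frac{1+\rho u(-1/3)^j}{\Delta_{j+2}},\qquad \rho=\frac{z+3}{9z+3}\le\frac13 .$$
For $j\ge0$ we have $f_j>0$ and

$$f_{j-1}+\theta^0_jf_{j+1}=(z^{1/2}+z^{-1/2})f_j . \tag{16}$$

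Indeed, with $s=u(-1/3)^j$, equation (16) reduces to the identity
$$z(1-3\rho s)(1+s/9)+(1+s)(1-\rho s/3)=(z+1)(1+\rho s)(1-s/3).$$
Moreover, $f_{-1}$ has the sign of $3z+1-u(z+3)$.

Let $u<1$ and take $z=1$. Then the $f_j$, $j\ge-1$, lie between positive constants. There is a bounded sequence $g$ with
$$g_{j-1}+\theta_j^0g_{j+1}-2g_j\le-2^{-j},\qquad j\ge0 .$$
To obtain it, take $g_j=-4\cdot2^{-j}$ for large $j$ and solve downward with equality. Fix $\epsilon>0$ so small that $\tilde f=f+\epsilon g$ still has a positive lower bound. By (15), eventually
$$\tilde f_{j-1}+\theta_{\ell-j}\tilde f_{j+1}\le(2+k^{-10})\tilde f_j,\qquad 0\le j\le\ell,$$
where the second term is omitted for $j=\ell$.

By the Perron–Frobenius bound and a diagonal similarity, the symmetric tridiagonal matrix with off-diagonal entries $\theta_m^{1/2}$ has norm at most $2+k^{-10}$. Since $b_m\le k$ for $m\le\ell$, we obtain $\|J_\ell\|^2\le k(2+k^{-10})^2\le\xi$.

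Let $u>1$ and take the stated $z$, so that $z>1$ and $f_{-1}=0$. Let $J$ be the infinite symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $(\theta^0_j)^{1/2}$. By (16), $f_j(\theta_0^0\cdots\theta^0_{j-1})^{1/2}$ is a positive, square summable eigenvector of $J$. Schur's test gives $\|J\|=z^{1/2}+z^{-1/2}$.

Read in reverse order, the entries of $k^{-1/2}J_\ell$ converge to those of $J$, and they exceed them by at most a uniform $o(1)$. Hence $\|J_\ell\|^2/k\to2+z+z^{-1}>4$. The other nodes are at most $\xi$, because they interlace the nodes of $\gamma_{\ell-2}$, to which the first case applies. ∎

Write $q_j(x)=\varphi_{2j}(y)$ and $K_m(x,x')=\sum_{j\le m}q_j(x)q_j(x')$.

**Lemma 3.** *If $u>1$, the weight $w^*$ of $x^*$ in $\gamma_\ell$ satisfies $e^{x^*}w^*=\exp\{kI(z)+o(k)\}$.*

*Proof.* A Gauss weight is the minimum of $\Lambda(P^2)$ over polynomials $P(x)$ of degree less than $k$ that equal one at the node. The relevant block of $G$ has eigenvalues $1+o(1)$, apart from one equal to $1-u/3+o(1)$. Thus $w^*\asymp1/K_{k-1}(x^*,x^*)$.

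For $y\ge2\sqrt k$, induction in (A.1.1) gives $0<\varphi_0(y)\le\dots\le\varphi_{2k-2}(y)$. Therefore
$$q_{k-1}(x^*)^2\le K_{k-1}(x^*,x^*)\le k\,q_{k-1}(x^*)^2.$$
Now apply (A.1.3) with $\vartheta\to\frac12\log z$. ∎

To control the positive parts in (2), we need to know that the remaining nodes do not appreciably overestimate any moment.

**Lemma 4.** *Let $\tilde\mu_r=\int_{[0,\xi]}x^rd\gamma_\ell$. Along any regular sequence,*

$$\tilde\mu_r\le(1+Ck^{-10})\mu_r\quad(r\ge0),\qquad \tilde\mu_r\le Ce^{-\eta r}\mu_r\quad(r\ge5k). \tag{17}$$

*Proof.* We use the polynomial that underlies the Posse–Markov–Stieltjes inequalities [6, §I.5]. Let $m=k-\lceil\log^2k\rceil$, and let $\omega(x)$ be the monic multiple of $K_m(x,\xi)$. By the Christoffel–Darboux formula, its zeros interlace those of $q_{m+1}$, so they lie in $(0,\xi)$. Applying (A.1.4) for $k-k^{1/3}\le n\le m$ gives

$$\int\frac{\omega(x)^2}{\omega(\xi)^2}\,d\gamma=\frac1{K_m(\xi,\xi)}\le Ck^{1/3}\gamma'(\xi). \tag{18}$$

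Write $x^r=P_0(x)+S(x)\omega(x)^2$ with $\deg P_0<2m$. The divided differences of $x^r$ are polynomials in the nodes with nonnegative coefficients. By Newton's formula, $S$ has nonnegative coefficients, and $P_0$ is a nonnegative combination of partial products of the linear factors of $\omega^2$.

Put $P=P_0+S(\xi)\omega^2$. On $[0,\xi]$ we have $P-x^r=(S(\xi)-S(x))\omega^2$, with $0\le S(x)\le S(\xi)\le\xi^r/\omega(\xi)^2$. On $[\xi,\infty)$ the ratio $P/\omega^2$ is nonnegative and nonincreasing, and $P(\xi)=\xi^r$. Hence, for all $x\ge0$,
$$x^r1_{\{x\le\xi\}}\le P(x)\le x^r1_{\{x\le\xi\}}+\xi^r\,\omega(x)^2/\omega(\xi)^2 .$$

Since $P(y^2)\ge0$, it is a sum of squares of polynomials in $y$ of degree at most $2m$. On these degrees, (11) gives $\|G-\mathrm{Id}\|\le Ck^{-10}$. Therefore
$$\tilde\mu_r\le\int P\,d\gamma_\ell=\Lambda(P)\le(1+Ck^{-10})\int P\,d\gamma .$$
Let $g_r(x)=x^r\gamma'(x)/\mu_r$, the gamma density with shape $r+1-\alpha$. With (18), we get
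$$\frac{\tilde\mu_r}{\mu_r}\le(1+Ck^{-10})\Big\{\int_0^\xi g_r\,dx+Ck^{1/3}g_r(\xi)\Big\}.$$

If $r\le\xi-k^{3/5}$, Stirling's formula gives $g_r(\xi)\le C\exp(-\eta k^{1/5})$.

If $r>\xi-k^{3/5}$, then $(\log g_r)'\ge-k^{-2/5}$ on $[\xi,\xi+k^{2/5}]$. Hence $\int_\xi^\infty g_r\,dx\ge e^{-1}k^{2/5}g_r(\xi)$, and the expression in braces is eventually at most one.

If $r\ge5k$, then $g_r$ increases on $[0,\xi]$, and the expression is at most $Ckg_r(\xi)\le Ce^{-\eta r}$. ∎

## 4. The error of $\check H_\ell$.

In (2) write $(n_r-\hat n_r)^+=n_r-\hat n_r+(\hat n_r-n_r)^+$, and recall that $\hat n_r=n_r$ for $r\le\ell+1$. This gives

$$\check H_\ell=\hat H+\frac\nu N\int\chi\,d\gamma_\ell+R,\qquad R=\sum_r(\hat n_r-n_r)^+h_r, \tag{19}$$

where $\chi(x)=\sum_{r\ge0}\log(r+1)\,x^r/r!-e^x\log x$.

Following an idea of P. Grassberger [7], we compare the logarithm with the digamma function $\psi$. The exponential integral has the expansion $E_1(x)=-\log x+e^{-x}\sum_r\psi(r+1)x^r/r!$. Thus

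$$\chi(x)=e^xE_1(x)+\sum_{r\ge0}\epsilon_r\frac{x^r}{r!},\qquad \frac1{2(r+1)}<\epsilon_r=\log(r+1)-\psi(r+1)<\frac1{r+1}. \tag{20}$$

**Lemma 5.** *Along any regular sequence, $\int e^xE_1(x)\,d(\gamma-\gamma_\ell)\sim C_\alpha k^{\alpha-1}$.*

*Proof.* We have $e^xE_1(x)=\int_0^\infty e^{-t}(x+t)^{-1}dt$. Write $\hat P_j(x)=\hat Q_{2j}(y)$. The formula for the difference of successive convergents of a continued fraction gives, for $t\ge0$,

$$\int\frac{d\gamma_\ell(x)}{x+t}=\sum_{j<k}\hat\tau_j(t),\qquad \hat\tau_j(t)=\frac{\Lambda(\hat P_j^2)}{|\hat P_j(-t)\hat P_{j+1}(-t)|}. \tag{21}$$

The corresponding terms for $\gamma$ are
$$\tau_j(t)=\frac{j!}{\mu_{j+1}M_j(t)M_{j+1}(t)},\qquad M_j(t)=\sum_s\binom js\frac{t^s}{\mu_s}.$$
Since $\gamma$ is determined by its moments, its Gauss formulas converge weakly to it. Hence $\sum_{j\ge0}\tau_j(t)=\int(x+t)^{-1}d\gamma$ for $t>0$.

By (14), $|\hat P_j(-t)|$ is a polynomial in $t,\theta_1,\dots,\theta_{2j-1}$ with nonnegative coefficients, of degree at most one in each $\theta_m$. By (15), $|\log\theta_m|\le C(2^{m-\ell}+k^{-10})$. Using (13) for the numerator in (21), we obtain, uniformly in $t\ge0$ and $j<k$,

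$$\hat\tau_j(t)=\tau_j(t)\,\{1+O(4^{j-k}+k^{-9})\}. \tag{22}$$

Now $j!/\mu_{j+1}\sim\Gamma(1-\alpha)j^{\alpha-1}$. Both $M_j(t/j)$ and $M_{j+1}(t/j)$ are at least $1+t$ and tend to $\sum_st^s/(s!\mu_s)$. By dominated convergence,
$$\int_0^\infty e^{-t}\tau_j(t)\,dt\sim(1-\alpha)C_\alpha\,j^{\alpha-2}.$$
The terms with $j\ge k$ therefore sum to $(C_\alpha+o(1))k^{\alpha-1}$, while the errors in (22) contribute $O(k^{\alpha-2})$. ∎

*Proof of Theorem 3.* When $L=L^*$, the event $U>t$ is the disjoint union over odd $m$ of the events $t<u_m<3$. Only boundedly many of these meet $\{B^{-1}\le|W|\le B\}$, and (7) follows. The statement about the node is Lemma 2.

Take a regular sequence with limit $u>1$. Since $\mu_r\le r!$, Lemma 4 gives $\int_{[0,\xi]}e^xd\gamma_\ell=O(k)$. By (20) and Lemma 5,
$$\frac{w^*(e^{x^*}-1)}{2x^*}\le\int\chi\,d\gamma_\ell\le w^*e^{x^*}+O(k).$$
The terms of $R$ with $r>N$ total $O(e^{-N})$, since the nodes are $O(\log N)$. The other terms are nonnegative, and their sum is at most $(\nu/N)\log N\int e^xd\gamma_\ell$. Thus (19) and Lemma 3 give
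$$\check H_\ell-\hat H=\frac\nu N\exp\{kI(z)+o(k)\}.$$
Since $k\sim\alpha\log N/\log81$, this is (8).

The exponent in (8) tends to infinity as $U\uparrow3$. For each $t<3$, the function $\Pi(t,\cdot)$ is positive, continuous and periodic, and so it is bounded away from zero. This proves the last assertion. ∎

*Proof of Theorem 4.* In both cases we are dealing with a regular sequence whose limit is less than one, and we denote its index by $\ell=2k-1$. By Lemma 2, the $\tilde\mu_r$ are the full moments of $\gamma_\ell$, so $\hat n_{r+1}/\bar n_{r+1}=\tilde\mu_r/\mu_r$.

By (17) and regularity, $(\hat n_{r+1}-n_{r+1})^+$ is at most $Ck^{-10}\bar n_{r+1}$ for $r<5k$, and at most $Ce^{-\eta r}\bar n_{r+1}$ for $r\ge5k$. Also $\bar n_{r+1}|h_{r+1}|\le(\nu/N)\log(N(r+1))$. Hence $R=O(k^{-8}\nu/N)$.

Next, $|\tilde\mu_r/\mu_r-1|$ is $o(k^{-10})$ for $r\le\ell$, and it is eventually at most one for all $r$. Since $\epsilon_r\mu_r/r!=O(r^{-1-\alpha})$, we have $\sum_r\epsilon_r(\mu_r-\tilde\mu_r)/r!=O(k^{-\alpha})$.

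Combining these estimates with (19), (20) and Lemmas 5 and A.2.3, we obtain
$$H-\check H_\ell=\frac\nu N\Big\{(C_\alpha+o_P(1))k^{\alpha-1}+O_P(k^{-\alpha})\Big\}+O_P\big(N^{\beta-1}+N^{-1/2}\log N\big).$$
Here $k/\log_{81}\nu\to1$ in probability. The first term dominates if $\alpha>1/2$, and every term is $O_P(N^{-1/2}\log N)$ if $\alpha\le1/2$. ∎

## 5. Numerical examples.

These examples evaluate the limiting formulas. We make no claim about their accuracy at a given sample size.

**Example 1.** When $\lambda$ is an integer, (6) gives the following values.

| $i$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $P\{L\ge\lambda+i\}$ | .999 | .840 | .472 | .175 | .059 |

For every $\lambda$, the index $L^*$ is even exactly when $W>0$. Thus the two parities of $L$ are asymptotically equally likely.

**Example 2.** For a standard normal $W$, the probability $\Pi(1,\lambda)$ of a stray node is half the probability that $\lfloor\log_3|W|-\lambda\rfloor$ is odd. We expand this square wave in a Fourier series and use $\big|E|W|^{it}\big|=(\cosh\frac{\pi t}2)^{-1/2}$. This gives
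$$\Big|\Pi(1,\lambda)-\frac14\Big|\le\frac1\pi\sum_{n=1,3,5,\dots}\frac1n\Big(\cosh\frac{\pi^2n}{2\log3}\Big)^{-1/2}<.05 .$$

**Example 3.** Example 9 of [10] is the Zipf distribution with $s=3/2$, so $\alpha=2/3$ and $\kappa\approx.171$. For $N=10^3,10^6,10^9$ we find $\lambda\approx2.82,\ 4.86,\ 6.93$. Asymptotically, each additional node requires a sample $81^{3/2}=729$ times as large.

The exponent in (8) is positive when $U$ exceeds about $2.10$. The average of $\Pi(t,\cdot)$ over a period is $\frac14\log_3(3/t)$. On this average, the last estimate exceeds a positive power of $N$ in about 8 percent of samples, although $H\approx3.22$.

## 6. Concluding Remarks.

Under (3), consistency of the sample moments does not ensure that the Gauss formula is usable. The failure can be recognized from the data: with probability tending to one, $U>1$ exactly when a node exceeds $4k+1$. Neither this test nor the omission of one node requires knowledge of $c$ or $\alpha$.

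The proof of Theorem 1 applies equally when consistency is defined on $[0,\infty)$, as in [5]. The stray node has no first-order effect on the estimate of the number of unseen classes used there. Indeed, putting $t=0$ in (21) and (22) gives, for the last Gauss formula,
$$n_1\int x^{-1}d\hat F_\ell=(1+o_P(1))\,\alpha^{-1}\Gamma(1-\alpha)\,\nu\,(\log_{81}\nu)^\alpha .$$

We have not analyzed the formulas of even order with a node at $N$, which Harris reports for comparison. We do not claim that the constant in (9) is optimal among estimators, and we do not know the best constant in Theorem 2.

## Appendix 1

### Some formulas for Laguerre polynomials

Let $\mathcal L_n^{(a)}$ be the Laguerre polynomials [15, §5.1]. The monic orthogonal polynomials of $\gamma$ in the variable $y$ are
$$Q_{2n}=(-1)^nn!\,\mathcal L_n^{(-\alpha)}(x),\qquad Q_{2n+1}=(-1)^nn!\,y\,\mathcal L_n^{(1-\alpha)}(x),$$
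and $\varphi_m=(b_1\cdots b_m)^{-1/2}Q_m$. The classical recurrence and differentiation formulas become

$$y\varphi_m=b_{m+1}^{1/2}\varphi_{m+1}+b_m^{1/2}\varphi_{m-1}, \tag{A.1.1}$$

$$x\frac{d\varphi_m}{dx}=\frac m2\varphi_m+(b_mb_{m-1})^{1/2}\varphi_{m-2}. \tag{A.1.2}$$

By (A.1.1), the zeros of $q_n$ lie in $(0,4n]$. This remains true for $\alpha=0$.

We use two consequences of the Plancherel–Rotach formulas [15, Theorem 8.22.8]. If $x=(4n+2-2\alpha)\cosh^2\vartheta$, with $\vartheta$ in a compact subset of $(0,\infty)$, then

$$e^{-x}q_n(x)^2=\exp\{-n(2\sinh2\vartheta-4\vartheta)+O(\log n)\}. \tag{A.1.3}$$

If $0\le x-4n\le Cn^{1/3}$, a range in which the Airy factor does not vanish, then for large $n$

$$e^{-x}q_n(x)^2\asymp n^{\alpha-2/3}. \tag{A.1.4}$$

**Lemma A.1.1.** *For $i\equiv j\pmod2$ and $d=(i+j)/2$, write*
$$\varphi_i\varphi_j=\sum_{r=0}^d(-1)^{d-r}c_{ij}(r)\,x^r/\mu_r,$$
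*and let $B_d(r)=\binom dr2^r3^{-d}$. Then $0\le c_{ij}(r)\le C(d+1)^23^d$. As $d\to\infty$, uniformly in $r$ and in $|i-j|\le d^{1/4}$,*
$$c_{ij}(r)=\frac{3^{d+1-\alpha}}{2\sqrt{\pi d}}\Big\{(1+o(1))B_d(r)+O(d^{-10})\Big\}.$$

*Proof.* First let $i=2n$ and $j=2n'$. Put $a=-\alpha$ and $A_s=(a+1)_s/s!\sim s^a/\Gamma(a+1)$. Then
$$\varphi_{2n}=A_n^{1/2}\sum_s(-1)^{n-s}\binom ns\frac{x^s}{s!A_s}.$$
Multiplying two such sums gives
$$c_{ij}(r)=3^dB_d(r)\,E\Big[2^{-r}\binom rS\frac{(A_nA_{n'})^{1/2}A_r}{A_SA_{r-S}}\Big],$$
where $S$ has the hypergeometric distribution $P\{S=s\}=\binom ns\binom{n'}{r-s}/\binom dr$. Since $|a|<1$, the bracket is at most $C(d+1)^2$. This proves the first assertion. By Hoeffding's inequality, it also proves the second when $|r-2d/3|>d^{2/3}$.

For the other $r$, the variable $S$ has mean $r/2+O(d^{1/4})$ and variance asymptotic to $r/12$. Thus $V=(2S-r)/\sqrt r$ is asymptotically normal with mean zero and variance $1/3$. By Hoeffding's inequality, the event $|S-r/2|>d^{2/3}$ may be discarded. Off this event the ratio of the $A$'s tends uniformly to $3^a$.

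By the local limit theorem, $2^{-r}\binom rS=(2/(\pi r))^{1/2}(e^{-V^2/2}+o(1))$ uniformly. Also $Ee^{-V^2/2}\to\sqrt3/2$. The expectation is therefore asymptotic to $3^{a+1}/(2\sqrt{\pi d})$, as required.

For odd $i,j$ we have $c_{ij}(0)=0$, and $c_{ij}(r)$ is given by the same expression with $(a,d,r)$ replaced by $(1-\alpha,d-1,r-1)$. Since $B_{d-1}(r-1)=(3r/2d)B_d(r)$, the result is the same. ∎

## Appendix 2

### Approximations for the occupancy numbers

We assume (3), and we use a Poisson sample size, as in S. Karlin [13]. Continue the observations indefinitely, and let $N'$ be an independent Poisson variable with mean $N$. Let $Z'_j$ and $n'_r$ refer to the first $N'$ observations. The $Z'_j$ are independent Poisson variables with means $Np_j$.

**Lemma A.2.1.** *Let $f$ be continuously differentiable on $(0,\infty)$, with $f(0+)=0$ and $\int_0^\infty|f'|(x^{-\alpha}+x^{-\beta})\,dx<\infty$. Then*
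$$\sum_jf(Np_j)=\nu\int\frac{e^xf(x)}x\,d\gamma+O\Big(N^\beta\int_0^\infty|f'|x^{-\beta}dx\Big),$$
*with a constant independent of $f$.*

*Proof.* The sum equals $\int_0^\infty f'(x)\,\#\{j:Np_j\ge x\}\,dx$. Insert (3), which holds trivially for $t>1$ as well, and integrate the main term by parts. ∎

**Lemma A.2.2.** *Uniformly in $r$, $En'_{r+1}=\bar n_{r+1}+O(N^\beta)$. For some $\eta>0$,*
$$\max_{r\le3\lambda}|n_{r+1}-n'_{r+1}|=O_P(\nu^{1/2}N^{-\eta}),\qquad \max_{r\le3\lambda}\Big|\frac{n_{r+1}}{\bar n_{r+1}}-1\Big|=O_P(N^{-\eta}).$$

*Proof.* Let $\pi_r(x)=e^{-x}x^r/r!$. Then $\pi_{r+1}'=\pi_r-\pi_{r+1}$, and $\int_0^\infty\pi_rx^{-s}dx$ is bounded in $r$ for each $0\le s<1$. The first assertion follows from Lemma A.2.1.

Adding an observation to a sample of size at least $N/2$ alters the numbers in question only if it falls in a class already seen at most $3\lambda+1$ times. The classes with $p_j\le N^{-1}\log^2N$ have total probability $O(N^{\alpha-1}\log^2N)$. Any other class has so small a count with probability $O(N^{-2})$.

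Since $|N'-N|=O_P(N^{1/2})$, the first maximum is $O_P(N^{\alpha-1/2}\log^2N)$. This suffices because $\alpha-1/2<\alpha/2$. The last assertion now follows from $\operatorname{Var}n'_r\le En'_r$. ∎

**Lemma A.2.3.** $H-\hat H=\dfrac\nu N\displaystyle\int\chi\,d\gamma+O_P(N^{\beta-1}+N^{-1/2}\log N)$.

*Proof.* Let $\hat H'=\sum_rn'_rh_r$ and $h_0=0$. We have $|h_{r+1}-h_r|\le N^{-1}\{1+\log(N(r+1))\}$, so $\hat H-\hat H'=O_P(N^{-1/2}\log N)$. For a Poisson variable $Z$, the Poincaré inequality states that $\operatorname{Var}h_Z\le EZ\cdot E(h_{Z+1}-h_Z)^2$. Summing over classes gives $\operatorname{Var}\hat H'=O(N^{-1}\log^2N)$.

Finally, $H-E\hat H'=N^{-1}\sum_jf(Np_j)$, where
$$f(x)=xe^{-x}\chi(x)=xE_1(x)+\sum_{r\ge1}r\epsilon_{r-1}\pi_r(x).$$
The sequence $r\epsilon_{r-1}=\frac12+\frac1{12r}+O(r^{-3})$ has bounded variation. Hence $\int_0^\infty|f'|x^{-s}dx<\infty$ for $0\le s<1$, and Lemma A.2.1 applies. ∎

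## Appendix 3

### An upper bound for $L$ in arbitrary populations

Here we prove Theorem 2. Let $\mathcal E$ be the event $\{L\ge\ell,\ n_2>0\}$. On $\mathcal E$, a representing distribution $F$ is not concentrated at zero, so $n_r\ge1$ for all $r\le\ell+1$. We may therefore assume that $\ell\le N$. Put $d=\lfloor\ell/4\rfloor$, which is large if $C$ is large.

We first show that

$$|\mathcal L^{(0)}_d(2x)|\le3\sqrt\ell\,\sum_{r\le\ell}\frac{x^r}{r!},\qquad x\ge0 . \tag{A.3.1}$$

The left side is at most $e^x$ [15, (7.21.3)]. For $x\le\ell$, the sum is at least $e^x/2$. The zeros of $\mathcal L_d^{(0)}(2x)$ lie in $(0,\ell/2]$, so $|\mathcal L_d^{(0)}(2x)|x^{-\ell}$ decreases for $x\ge\ell$. There the left side is at most $e^\ell(x/\ell)^\ell\le3\sqrt\ell\,x^\ell/\ell!$. This proves (A.3.1).

Integrating (A.3.1) against $n_1F$, we find that on $\mathcal E$

$$\Big|\sum_jg(Z_j)\Big|\le3N^{3/2},\qquad g(s)=s(-2)^{s-1}\binom d{s-1},\quad g(0)=0 . \tag{A.3.2}$$

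Note that $g(1)=1$ and that $|g(s+1)|\ge4|g(s)|$ for $s\le d/3$. Call a class *central* if $d/20\le Np_j\le d/8$.

Suppose that at most one class is central. On $\mathcal E$, some class that is not central has its count in $[d/14,d/12]$. The expected number of such classes is at most
$$\sum_{j\text{ not central}}Np_j\,P\{d/14\le1+\mathrm{Bin}(N-1,p_j)\le d/12\}\le Ne^{-\eta d}$$
by Chernoff's bound, with $\eta$ absolute. For $\ell\ge C\log N$ and $C$ large, this is $O(\ell^{-1/2})$.

Suppose instead that classes $i$ and $j$ are central. Except with probability $2e^{-\eta d}$, the total $S=Z_i+Z_j$ lies in $[d/20,d/3]$. Condition on such a value of $S$ and on all the other counts. For $S/2\le s<s'\le S$ and $C$ large,
$$|g(s')+g(S-s')-g(s)-g(S-s)|\ge|g(s')|-3|g(s)|\ge4^{S/2-1}>6N^{3/2}.$$
Thus (A.3.2) allows at most one value of $\max(Z_i,Z_j)$, and hence at most two values of $Z_i$.

Conditionally, $Z_i$ is binomial with $S$ trials and success probability in $[2/7,5/7]$. Each of its values therefore has probability $O(\ell^{-1/2})$. ∎
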